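\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\ob}[1]{\overline{\mathbf{#1}}}
\newcommand{\xh}{\hat{\mathbf{x}}}
\newcommand{\xhh}{\hat{\hat{\mathbf{x}}}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\oSig}{\overline{\bm{\Sigma}}}
\newcommand{\Ft}{\widetilde{\mathbf{F}}}
\newcommand{\eps}{\bm{\epsilon}}
\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Pathwise Proof of Stability for the\\ Inverse Cubature Kalman Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An inverse filter lets a tracked agent estimate what its tracker believes about it. For non-linear models, Singh, Mishra and Chattopadhyay introduced the inverse cubature Kalman filter (I-CKF) and gave eight conditions under which its error is exponentially bounded in mean square. Their proof differentiates the entire forward filter and then invokes a separate stability theorem. We give a short, self-contained proof in which one change of variables turns the error recursion into a contraction on every sample path. It needs only three of the eight conditions and allows unbounded system functions. The original theorem also calls the error bounded with probability one. We prove this in the fixed-time sense, uniformly in time, together with an almost sure $O(\sqrt{\log k})$ bound at time $k$. A smooth example satisfying all eight conditions attains this growth, so the clause is false if it is read as a finite supremum over all time.
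\end{abstract}

\section{Introduction}
In inverse cognition, an attacker such as a radar tracks a defender with a Bayesian filter, and the defender tries to recover the attacker's estimate from the attacker's actions \cite{krishnamurthy}. Inverses of the extended, unscented and cubature Kalman filters (EKF, UKF and CKF) were developed for this purpose in \cite{iekf}, \cite{iukf} and \cite{ickf}, respectively. The principal guarantee for the inverse CKF (I-CKF) is the stability theorem \cite[Theorem~1]{ickf}. It is formulated in the unknown matrix framework of \cite{xiong}, where linearization errors are absorbed into auxiliary matrices.

The proof in \cite{ickf}, which is retained in the dissertation \cite[Theorem~5.4]{thesis}, has three parts. First, it bounds the Jacobian of a complete forward filter step, using the derivative estimates in the appendix of \cite{iukf}. Second, it shows that the accompanying unknown matrix is bounded and invertible. Third, it applies a stability result for a general CKF. That result rests on \cite{wanasinghe}, a stochastic Lyapunov analysis in the tradition of \cite{reif,xiong} which requires an invertible error transition matrix. We know of no other proof. The direct mean-square bounds of \cite{karvonen} concern forward filters with linear measurements and have different hypotheses.

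\textbf{Contributions:} We remove all three parts. The covariance recursion already says that the error transition matrix is a strict contraction after whitening, so its individual factors never have to be estimated. This gives a pathwise inequality between the error and the noise (Theorem~\ref{thm:main}), from which the mean-square conclusion of \cite{ickf} follows under a subset of the original hypotheses. We also settle the clause ``bounded with probability one,'' which \cite{ickf} does not define. Theorem~\ref{thm:main} proves its fixed-time version and an almost sure growth bound. The version with a supremum over all time, as in \cite{reif}, is false (Proposition~\ref{prop:example}). The separate consistency theorem of \cite{ickf} is not considered here.

The tools are classical. Weighting the error by the inverse covariance goes back to Deyst and Price \cite{deyst}, and is treated as a contraction metric for the EKF in \cite{bonnabel}. The passage from a Lyapunov inequality to a contraction is the idea behind Stein's theorem \cite{stein}, and linear filtering theory has long accommodated singular transition matrices \cite{anderson}. Our pathwise inequality is an input-to-state estimate in the sense of \cite{jiang}. The gain bounds that open our proof, and their use to invert the measurement update, also occur in \cite{iekf,ickf}; we derive them again in full. What we add is the observation that these tools suffice, and the counterexample.

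Sections~\ref{sec:system} and~\ref{sec:filters} recall the model and the filters. Section~\ref{sec:analysis} contains the proof and the counterexample, and Section~\ref{sec:summary} summarizes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $\mb{u}_i$ for the standard basis vectors. The Cholesky factor of $\mb{S}$ is $\sqrt{\mb{S}}$, and its symmetric square root is $\mb{S}^{1/2}$. The operators $\mean$ and $\cov$ give the mean and (cross-)covariance of a finite list of equally weighted points.

\section{System model}\label{sec:system}
The defender's state $\mb{x}_k\in\mathbb{R}^{n_x}$, the attacker's measurement $\mb{y}_k\in\mathbb{R}^{n_y}$ and the defender's measurement $\mb{a}_k\in\mathbb{R}^{n_a}$ obey
\begin{equation}
\mb{x}_{k+1}=f(\mb{x}_k)+\mb{w}_k,\qquad
\mb{y}_k=h(\mb{x}_k)+\mb{v}_k,\qquad
\mb{a}_k=g(\xh_k)+\eps_k.
\end{equation}
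The noises $\mb{w}_k$, $\mb{v}_k$, $\eps_k$ are independent centered Gaussian vectors with covariances $\mb{Q}_k$, $\mb{R}_k$, $\ob{R}_k$. The attacker's forward filter produces the estimate $\xh_k$ of $\mb{x}_k$. The defender, who knows $\mb{x}_k$, runs an inverse filter to produce an estimate $\xhh_k$ of $\xh_k$.

\section{Inverse Filter Model}\label{sec:filters}
For $\bm{\mu}\in\mathbb{R}^n$, let $\mathcal{C}(\bm{\mu},\mb{S})$ be the list of $2n$ cubature points $\bm{\mu}\pm\sqrt{n}\sqrt{\mb{S}}\,\mb{u}_i$, $1\le i\le n$.

\textbf{Forward CKF \cite{ckf}:} With $\mb{s}$ ranging over $\mathcal{C}(\xh_k,\Sig_k)$ and $\mb{q}$ over $\mathcal{C}(\xh_{k+1|k},\Sig_{k+1|k})$, one step is
\begin{align*}
\xh_{k+1|k}&=\mean f(\mb{s}), & \Sig_{k+1|k}&=\cov f(\mb{s})+\mb{Q}_k,\\
\hat{\mb{y}}_{k+1|k}&=\mean h(\mb{q}), & \Sig^y_{k+1}&=\cov h(\mb{q})+\mb{R}_{k+1},\\
\Sig^{xy}_{k+1}&=\cov(\mb{q},h(\mb{q})), & \mb{K}_{k+1}&=\Sig^{xy}_{k+1}(\Sig^y_{k+1})^{-1},\\
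\xh_{k+1}&=\xh_{k+1|k}+\mb{K}_{k+1}(\mb{y}_{k+1}-\hat{\mb{y}}_{k+1|k}), &
\Sig_{k+1}&=\Sig_{k+1|k}-\mb{K}_{k+1}\Sig^y_{k+1}\mb{K}_{k+1}^T.
\end{align*}
We abbreviate this step as $\xh_{k+1}=\widetilde f(\xh_k,\Sig_k,\mb{x}_{k+1},\mb{v}_{k+1})$.

\textbf{I-CKF \cite{ickf}:} The defender keeps a substitute $\Sig^*_k$ for $\Sig_k$, and obtains $\Sig^*_{k+1}$ by running the forward covariance step from $(\xhh_k,\Sig^*_k)$. Let $(\mb{s},\mb{v})$ range over $\mathcal{C}\big((\xhh_k,\mb{0}),\diag(\oSig_k,\mb{R}_{k+1})\big)$ in dimension $n_x+n_y$, and put $\mb{s}^*=\widetilde f(\mb{s},\Sig^*_k,\mb{x}_{k+1},\mb{v})$. Then
\begin{align*}
\xhh_{k+1|k}&=\mean\mb{s}^*, & \oSig_{k+1|k}&=\cov\mb{s}^*,\\
\hat{\mb{a}}_{k+1|k}&=\mean g(\mb{s}^*), & \oSig^a_{k+1}&=\cov g(\mb{s}^*)+\ob{R}_{k+1},\\
\oSig^{xa}_{k+1}&=\cov(\mb{s}^*,g(\mb{s}^*)), & \ob{K}_{k+1}&=\oSig^{xa}_{k+1}(\oSig^a_{k+1})^{-1},\\
\xhh_{k+1}&=\xhh_{k+1|k}+\ob{K}_{k+1}(\mb{a}_{k+1}-\hat{\mb{a}}_{k+1|k}), &
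\oSig_{k+1}&=\oSig_{k+1|k}-\ob{K}_{k+1}\oSig^a_{k+1}\ob{K}_{k+1}^T.
\end{align*}
If there is no measurement at time $0$, we set $\mb{K}_0=\mb{0}$, $\ob{K}_0=\mb{0}$, $\Sig_{0|-1}=\Sig_0$ and $\oSig_{0|-1}=\oSig_0$. Statements about measurements then start at $k=1$.

\section{Performance Analyses}\label{sec:analysis}
We first recall the hypotheses of \cite{ickf}, keeping their labels. The unknown matrices may be random. All identities and bounds involving them are understood to hold almost surely for every $k\ge0$, with deterministic constants that are positive unless stated otherwise.

\subsection{Stability}
\begin{definition}[Exponential mean-square boundedness \cite{reif}]
A process $\{\mb{e}_k\}$ is exponentially bounded in mean square if $\mathbb{E}\|\mb{e}_k\|^2\le\eta\lambda^k\,\mathbb{E}\|\mb{e}_0\|^2+\nu$ for all $k\ge0$ and some $\eta,\nu>0$, $\lambda\in(0,1)$.
\end{definition}

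\textbf{Forward CKF:} Let $\mb{F}_k$ and $\mb{H}_k$ be the Jacobians of $f$ at $\xh_k$ and of $h$ at $\xh_{k|k-1}$. The framework introduces unknown matrices $\mb{U}^x_k$, $\mb{U}^y_k$ (both diagonal) and $\mb{U}^{xy}_k$, and effective noise covariances $\hat{\mb{Q}}_k$, $\hat{\mb{R}}_k$, through
\begin{align}
\mb{x}_{k+1}-\xh_{k+1|k}&=\mb{U}^x_k\mb{F}_k(\mb{x}_k-\xh_k)+\mb{w}_k,\label{eq:fpred}\\
\mb{y}_k-\hat{\mb{y}}_{k|k-1}&=\mb{U}^y_k\mb{H}_k(\mb{x}_k-\xh_{k|k-1})+\mb{v}_k,\\
\Sig_{k+1|k}&=\mb{A}_k\Sig_{k|k-1}\mb{A}_k^T+\hat{\mb{Q}}_k,\\
\Sig^y_k&=\mb{U}^y_k\mb{H}_k\Sig_{k|k-1}(\mb{U}^y_k\mb{H}_k)^T+\hat{\mb{R}}_k,\label{eq:fy}\\
\Sig^{xy}_k&=\Sig_{k|k-1}\mb{U}^{xy}_k(\mb{U}^y_k\mb{H}_k)^T,\label{eq:fxy}
\end{align}
where $\mb{A}_k=\mb{U}^x_k\mb{F}_k(\mb{I}-\mb{K}_k\mb{U}^y_k\mb{H}_k)$. When $n_x<n_y$, the factor $\mb{U}^{xy}_k$ is placed last in \eqref{eq:fxy}. The forward conditions are as follows.

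\noindent\textbf{C1.} $\|\mb{F}_k\|\le\bar f$, $\|\mb{H}_k\|\le\bar h$, $\|\mb{U}^x_k\|\le\bar\alpha$, $\|\mb{U}^y_k\|\le\bar\beta$, $\|\mb{U}^{xy}_k\|\le\bar\gamma$, $\mb{Q}_k\preceq\bar q\mb{I}$, $\mb{R}_k\preceq\bar r\mb{I}$, $\hat{\mb{Q}}_k\succeq\hat q\mb{I}$, $\hat{\mb{R}}_k\succeq\hat r\mb{I}$, and $\underline\sigma\mb{I}\preceq\Sig_{k|k-1}\preceq\bar\sigma\mb{I}$.\\
\textbf{C2.} $\mb{U}^x_k$ and $\mb{F}_k$ are invertible.\\
\textbf{C3.} $\bar\sigma\bar\gamma\bar h^2\bar\beta^2<\hat r$.

\textbf{I-CKF:} Write $\mb{e}_k=\xh_k-\xhh_k$ and $\mb{e}_{k|k-1}=\xh_k-\xhh_{k|k-1}$. Let $\Ft_k$ be the Jacobian of $\widetilde f(\cdot,\Sig_k,\mb{x}_{k+1},\mb{0})$ at $\xhh_k$, and $\mb{G}_k$ that of $g$ at $\xhh_{k|k-1}$. In \cite{ickf}, the inverse filter's unknown matrices and effective covariances are defined as the counterparts of those above. The process noise is now $\mb{K}_{k+1}\mb{v}_{k+1}$, because $\widetilde f$ is affine in $\mb{v}_{k+1}$ (see also \cite[Appendix~A]{iukf}). Written out, the defining identities are
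\begin{align}
\mb{e}_{k+1|k}&=\ob{U}^x_k\Ft_k\mb{e}_k+\mb{K}_{k+1}\mb{v}_{k+1},\label{eq:ipred}\\
\mb{a}_k-\hat{\mb{a}}_{k|k-1}&=\ob{U}^a_k\mb{G}_k\mb{e}_{k|k-1}+\eps_k,\label{eq:iinnov}\\
\oSig_{k+1|k}&=\ob{A}_k\oSig_{k|k-1}\ob{A}_k^T+\hat{\ob{Q}}_k,\label{eq:icov}\\
\oSig^a_k&=\ob{U}^a_k\mb{G}_k\oSig_{k|k-1}(\ob{U}^a_k\mb{G}_k)^T+\hat{\ob{R}}_k,\label{eq:ia}\\
\oSig^{xa}_k&=\oSig_{k|k-1}\ob{U}^{xa}_k(\ob{U}^a_k\mb{G}_k)^T,\label{eq:ixa}
\end{align}
with $\ob{U}^{xa}_k$ placed last when $n_x<n_a$, and with
\[
\mb{M}_k=\mb{I}-\ob{K}_k\ob{U}^a_k\mb{G}_k,\qquad \ob{A}_k=\ob{U}^x_k\Ft_k\mb{M}_k.
\]
The remaining conditions are as follows.

\noindent\textbf{C4.} $\|\mb{G}_k\|\le\bar g$, $\|\ob{U}^a_k\|\le\bar c$, $\|\ob{U}^{xa}_k\|\le\bar d$, $\ob{R}_k\preceq\bar\epsilon\mb{I}$, $\hat{\ob{Q}}_k\succeq\hat c\mb{I}$, $\hat{\ob{R}}_k\succeq\hat d\mb{I}$, and $\underline p\mb{I}\preceq\oSig_{k|k-1}\preceq\bar p\mb{I}$.\\
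\textbf{C5.} $\Sig^y_k\succeq\underline y\mb{I}$ for some real $\underline y$.\\
\textbf{C6.} $f$ and $h$ are bounded functions.\\
\textbf{C7.} $\Ft_k$ is invertible and $\|\Ft_k^{-1}\|\le\bar a$.\\
\textbf{C8.} $\bar p\bar d\bar g^2\bar c^2<\hat d$.

Theorem~1 of \cite{ickf} asserts that under \textbf{C1}--\textbf{C8} the error $\mb{e}_k$ is exponentially bounded in mean square and bounded with probability one. We prove the following.

\begin{theorem}\label{thm:main}
Assume \textbf{C1}, \textbf{C4} and \textbf{C8}, and put $\xi_j=\|\mb{v}_j\|+\|\eps_j\|$. There are constants $C>0$ and $\rho\in(0,1)$ such that, with probability one,
\begin{equation}\label{eq:main}
\|\mb{e}_k\|\le C\rho^k\|\mb{e}_0\|+C\sum_{j=1}^k\rho^{k-j}\xi_j\qquad\text{for all }k\ge0.
\end{equation}
Consequently:
\begin{enumerate}
\item[(i)] $\mb{e}_k$ is exponentially bounded in mean square;
\item[(ii)] $\inf_{k}\mathbb{P}(\|\mb{e}_k\|\le t)\to1$ as $t\to\infty$;
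\item[(iii)] with probability one, $\|\mb{e}_k\|=O(\sqrt{\log k})$ as $k\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:fy} and \eqref{eq:ia}, $\Sig^y_k\succeq\hat r\mb{I}$ and $\oSig^a_k\succeq\hat d\mb{I}$. Hence \eqref{eq:fxy}, \eqref{eq:ixa} and \textbf{C8} give
\[
\|\mb{K}_k\|\le\kappa\doteq\bar\sigma\bar\gamma\bar h\bar\beta/\hat r,\qquad
\|\ob{K}_k\|\le\bar\kappa\doteq\bar p\bar d\bar g\bar c/\hat d,\qquad
\|\mb{I}-\mb{M}_k\|\le\theta\doteq\bar\kappa\bar c\bar g<1.
\]
In particular, $\|\mb{M}_k\|\le2$ and $\|\mb{M}_k^{-1}\|\le1/(1-\theta)$. Now change variables:
\[
\mb{W}_k=\oSig_{k|k-1}^{-1/2},\qquad
\mb{z}_k=\mb{W}_k\mb{M}_k^{-1}\mb{e}_k,\qquad
\mb{B}_k=\mb{W}_{k+1}\ob{A}_k\mb{W}_k^{-1}.
\]
The I-CKF update and \eqref{eq:iinnov} give $\mb{e}_{k+1}=\mb{M}_{k+1}\mb{e}_{k+1|k}-\ob{K}_{k+1}\eps_{k+1}$. Substituting \eqref{eq:ipred}, we obtain
\begin{equation}\label{eq:z}
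\mb{z}_{k+1}=\mb{B}_k\mb{z}_k+\mb{W}_{k+1}\big(\mb{K}_{k+1}\mb{v}_{k+1}-\mb{M}_{k+1}^{-1}\ob{K}_{k+1}\eps_{k+1}\big).
\end{equation}
Multiplying \eqref{eq:icov} by $\mb{W}_{k+1}$ on the left and on the right gives
\begin{equation}\label{eq:contraction}
\mb{B}_k\mb{B}_k^T=\mb{I}-\mb{W}_{k+1}\hat{\ob{Q}}_k\mb{W}_{k+1}\preceq(1-\hat c/\bar p)\,\mb{I}.
\end{equation}
Thus $\hat c\le\bar p$ and $\|\mb{B}_k\|\le\rho\doteq1-\hat c/(2\bar p)$. With $b=\underline p^{-1/2}\max\{1,\kappa,\bar\kappa\}/(1-\theta)$, we therefore have
\[
\|\mb{z}_0\|\le b\|\mb{e}_0\|,\qquad
\|\mb{z}_{k+1}\|\le\rho\|\mb{z}_k\|+b\,\xi_{k+1},\qquad
\|\mb{e}_k\|\le2\sqrt{\bar p}\,\|\mb{z}_k\|.
\]
Iteration proves \eqref{eq:main} with $C=2b\sqrt{\bar p}$.

Each $\xi_j$ has $L^2$ norm at most $s=\sqrt{n_y\bar r}+\sqrt{n_a\bar\epsilon}$. By the triangle inequality, the sum in \eqref{eq:main} has $L^2$ norm at most $s/(1-\rho)$, so
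\[
\mathbb{E}\|\mb{e}_k\|^2\le2C^2\rho^{2k}\,\mathbb{E}\|\mb{e}_0\|^2+\frac{2C^2s^2}{(1-\rho)^2}.
\]
This is (i), and Markov's inequality for the same sum gives (ii). Finally, each coordinate of $\mb{v}_j$ or $\eps_j$ is centered Gaussian with variance at most $s^2$, so its modulus exceeds $2s\sqrt{\log j}$ with probability at most $2j^{-2}$. The Borel--Cantelli lemma gives $\xi_j=O(\sqrt{\log j})$ almost surely, and \eqref{eq:main} gives (iii).
\end{proof}

\begin{remark}[What is not needed]
The product $\ob{U}^x_k\Ft_k$ enters only through $\mb{B}_k$, whose norm is read off from $\mb{B}_k\mb{B}_k^T$. This is why the conditions \textbf{C2}, \textbf{C3} and \textbf{C5}--\textbf{C7}, which serve in \cite{ickf} to bound and invert its factors, can be dropped. Condition \textbf{C6} alone excludes every non-zero linear $f$ or $h$. We also use no independence between the coefficients and the noise. This matters because $\Ft_k$ is evaluated at $\xhh_k$, which depends on $\eps_k$.
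\end{remark}

\begin{remark}[Forward CKF]
The same argument applies to \eqref{eq:fpred}--\eqref{eq:fxy}, with $\mb{w}_k$, $\mb{v}_k$ and \textbf{C3} in the roles of $\mb{K}_{k+1}\mb{v}_{k+1}$, $\eps_k$ and \textbf{C8}. It yields (i)--(iii) for $\mb{x}_k-\xh_k$ under \textbf{C1} and \textbf{C3}. The mean-square bound of \cite[Proposition~1]{ickf} therefore holds without \textbf{C2}.
\end{remark}

\subsection{Boundedness with probability one}
By \eqref{eq:main}, $\sup_k\|\mb{e}_k\|$ is finite whenever the noise sequence is bounded. Gaussian noise, however, has arbitrarily large excursions, and a filter with a non-vanishing gain passes them on to its estimate. We now check that \textbf{C1}--\textbf{C8} do not prevent this. This subsection plays no part in the proof of Theorem~\ref{thm:main}; it shows that (iii) cannot be improved.

\begin{proposition}\label{prop:example}
There is a system with smooth $f$, $g$, $h$ that satisfies \textbf{C1}--\textbf{C8}, whose forward error is identically zero, and for which $\limsup_k\|\mb{e}_k\|/\sqrt{\log k}>0$ almost surely. In particular, $\sup_k\|\mb{e}_k\|=\infty$ almost surely.
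\end{proposition}

\begin{proof}
Take $n_x=3$, $n_y=n_a=1$, $h\equiv0$, $g(\mb{x})=\mb{u}_1^T\mb{x}$, $\mb{Q}_k=\mb{0}$, $\mb{R}_k=1$ and $\ob{R}_k=12$. Start from
\[
\mb{x}_0=\xh_0=\xhh_0=\mb{0},\qquad \Sig_0=\Sig^*_0=\mb{I}/3,\qquad \oSig_0=\diag(3,4,4).
\]
The forward gain vanishes, so
\[
\widetilde f(\mb{x},\mb{I}/3,\cdot,\cdot)=T(\mb{x})\doteq\frac16\sum_{i=1}^3\big(f(\mb{x}+\mb{u}_i)+f(\mb{x}-\mb{u}_i)\big).
\]
Let $D=\{\pm\mb{u}_2,\pm\mb{u}_3\}$. For a small $\delta\in(0,1)$, we construct below a smooth bounded $f$ with the following properties for all $t\in\mathbb{R}$.

\noindent\textbf{P1.} $f(\mb{0})=T(\mb{0})=\mb{0}$, and the Jacobian of $f$ at $\mb{0}$ is $\delta\mb{I}$.\\
\textbf{P2.} The six points $f(t\mb{u}_1\pm\mb{u}_i)$ have covariance $\mb{I}/3$.\\
\textbf{P3.} The eight points $T(t\mb{u}_1)$ (counted twice), $T((t\pm2\sqrt3)\mb{u}_1)$ and $T(t\mb{u}_1+4\mb{d})$, $\mb{d}\in D$, have mean $\delta\tanh(t)\mb{u}_1$ and covariance $4\mb{I}$.\\
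\textbf{P4.} The Jacobian of $T$ at $t\mb{u}_1$ is $\delta$ times an orthogonal matrix.

\emph{The filters.} By \textbf{P1} and \textbf{P2}, $\mb{x}_k=\xh_k=\mb{0}$ and $\Sig_k=\Sig_{k|k-1}=\mb{I}/3$ for all $k$. Suppose that $\xhh_k=t_k\mb{u}_1$, $\Sig^*_k=\mb{I}/3$ and $\oSig_k=\diag(3,4,4)$, as is the case for $k=0$. Then $\Sig^*_{k+1}=\mb{I}/3$ by \textbf{P2}, and the I-CKF's propagated points are those in \textbf{P3}. Hence $\oSig_{k+1|k}=4\mb{I}$, $\ob{K}_{k+1}=\mb{u}_1/4$ and $\oSig_{k+1}=\diag(3,4,4)$. The induction continues with
\[
t_{k+1}=\tfrac34\delta\tanh t_k+\tfrac14\epsilon_{k+1}.
\]
Thus $\|\mb{e}_k\|=|t_k|\ge|\epsilon_k|/4-1$. The growth claim follows, since independent $\mathcal{N}(0,12)$ variables satisfy $\limsup_k|\epsilon_k|/\sqrt{24\log k}=1$ almost surely.

\emph{The conditions.} Put $\phi_k=\tanh(t_k)/t_k\in(0,1]$, with $\phi_k=1$ if $t_k=0$. Take $\mb{U}^x_k=\phi_k\mb{I}$ and $\ob{U}^x_k=\mb{U}^x_k\mb{F}_k\Ft_k^{-1}$, which agrees with the expression for $\ob{U}^x_k$ used in \cite{ickf}. Let all other unknown matrices be identities. Then $\mb{A}_k=\delta\phi_k\mb{I}$ and $\ob{A}_k=\delta\phi_k\mb{M}_k$ have norm at most $\delta$, and \eqref{eq:fpred}--\eqref{eq:ixa} hold with
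\[
\hat{\mb{Q}}_k\succeq\tfrac13(1-\delta^2)\mb{I},\qquad \hat{\mb{R}}_k=\Sig^y_k=1,\qquad
\hat{\ob{Q}}_k\succeq4(1-\delta^2)\mb{I},\qquad \hat{\ob{R}}_k=12.
\]
Conditions \textbf{C1}, \textbf{C2} and \textbf{C4}--\textbf{C6} are now immediate, and \textbf{P4} gives \textbf{C7}. With $\bar\gamma=\bar h=\bar\beta=\bar d=\bar g=\bar c=1$, conditions \textbf{C3} and \textbf{C8} read $1/3<1$ and $4<12$.

\emph{Construction of $f$.} Fix $m$ and $\sigma>0$. Any points $\mb{p}_1,\dots,\mb{p}_m\in\mathbb{R}^3$ close enough to $\bm{\mu}$ can be completed, by four points depending smoothly on the data, to a list with mean $\bm{\mu}$ and covariance $\sigma\mb{I}$. Indeed, let $\bm{\tau}_1,\dots,\bm{\tau}_4$ be the vectors $(\pm1,\pm1,\pm1)^T$ with an even number of minus signs, so that $\sum_i\bm{\tau}_i=\mb{0}$ and $\sum_i\bm{\tau}_i\bm{\tau}_i^T=4\mb{I}$. The required points are $\bm{\mu}+\mb{r}+\mb{S}^{1/2}\bm{\tau}_i$, where
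\[
\mb{r}=-\frac14\sum_j(\mb{p}_j-\bm{\mu}),\qquad
\mb{S}=\frac{m+4}{4}\sigma\mb{I}-\frac14\sum_j(\mb{p}_j-\bm{\mu})(\mb{p}_j-\bm{\mu})^T-\mb{r}\mb{r}^T\succeq\sigma\mb{I}.
\]

Write $L_{\mb{d}}=\mathbb{R}\mb{u}_1+\mb{d}$. We let $f$ vanish outside the nine disjoint tubes of radius $1/4$ around $L_{\mb{0}}$, $L_{\mb{d}}$ and $L_{5\mb{d}}$, $\mb{d}\in D$. This forces $T(t\mb{u}_1+4\mb{d})=f(t\mb{u}_1+5\mb{d})/6$. In the tube around $L_{\mb{0}}$, set $f(\mb{x})=\delta\chi(\mb{x})\mb{x}$, where $\chi$ is a smooth cutoff that equals $1$ near $\mb{0}$ and is supported in $\|\mb{x}\|<1/4$. Put $\bm{\psi}(t)=\delta(\sin t,1-\cos t,0)^T$, and prescribe data on the other eight lines as follows.
\begin{itemize}
\item Choose the four values $f(t\mb{u}_1+\mb{d})$ to complete $f((t\pm1)\mb{u}_1)$ to a list with mean $\bm{\psi}(t)$ and covariance $\mb{I}/3$. Then $T(t\mb{u}_1)=\bm{\psi}(t)$, and \textbf{P1} and \textbf{P2} hold.
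\item Choose the four values $f(t\mb{u}_1+5\mb{d})/6$ to complete $\bm{\psi}(t),\bm{\psi}(t),\bm{\psi}(t\pm2\sqrt3)$ to a list with the moments in \textbf{P3}.
\item Set $\partial_2f=\partial_3f=\mb{0}$ on these lines, except on $L_{\mb{u}_2}$. There, choose them so that $\partial_2T(t\mb{u}_1)=\bm{\psi}''(t)$ and $\partial_3T(t\mb{u}_1)=\delta\mb{u}_3$. Since $\partial_1T(t\mb{u}_1)=\bm{\psi}'(t)$, \textbf{P4} holds.
\end{itemize}
Both completions are possible for small $\delta$, because the given points and the target means are $O(\delta)$ uniformly in $t$. All the prescribed data are smooth and bounded in $t$. Extend them into each of the eight tubes affinely in the two transverse coordinates, and multiply by a smooth transverse cutoff supported in the tube and equal to $1$ near its axis. This gives $f$.
\end{proof}

\section{Summary}\label{sec:summary}
The mean-square stability of the I-CKF follows from the whitened error recursion \eqref{eq:z} and the one-line contraction estimate \eqref{eq:contraction}. No derivative estimate for the forward filter and no auxiliary stability theorem is required, and five of the eight original conditions can be omitted. Almost surely, the error grows at most like $\sqrt{\log k}$, and this rate is attained even under all eight conditions.

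\end{document}
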